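# A Parity Characterization of Box-Mengerian Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hypergraph with nonempty edges and incidence matrix $A$ is box-Mengerian if the system $Ax\ge \mathbf 1,\ x\ge \mathbf 0$ is box-totally dual integral. Chen, Chen, and Zang proved that the equitable subpartition (ESP) property is sufficient for this. We replace ESP by a parity condition that it implies, and prove that this condition is both necessary and sufficient. The condition concerns only the Eulerian submatrices of $A$ in which the number of ones is $2$ modulo $4$. We also strengthen the conclusion: for any rational bounds and any integral weights with finite optimum, the dual program has an integral optimal solution supported on linearly independent constraints. Both results have counterparts for packing systems, and so we obtain a characterization of box-perfect graphs. A version of the criterion holds for all totally dual integral systems with integral matrices. We give applications to hypergraphs of rank three, 2-sums, 1-joins, and chordal graphs.

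**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Hypergraph, box-total dual integrality, Eulerian submatrix, box-perfect graph, packing, covering.

## 1 Introduction

A combinatorial min-max theorem often amounts to the statement that a linear program has an integral optimal dual solution. A rational system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{w^Tx: Ax\ge b\}$ has such a solution whenever $w$ is integral and the minimum is finite. The system is *box-TDI* if it is TDI after the addition of arbitrary rational bounds $l\le x\le u$, where coordinates of $u$ may be $+\infty$. We refer to Schrijver [16] for the general theory.

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph. Throughout, $V$ is finite and $\mathcal E$ is a set of nonempty subsets of $V$. If $A$ is the $\mathcal E$–$V$ incidence matrix, then the *covering system* and the *packing system* of $\mathcal H$ are, respectively,

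$$Ax\ge \mathbf 1,\ x\ge \mathbf 0\qquad\text{and}\qquad Ax\le \mathbf 1,\ x\ge \mathbf 0 .$$

The hypergraph is *box-Mengerian* if its covering system is box-TDI. A graph is *box-perfect* if the packing system of its maximal cliques is box-TDI (see [12]).

We need some notation. For $z\in\mathbb R^V$ and $U\subseteq V$, let $z|_U$ be the restriction of $z$ to $U$ and let $z(U)=\sum_{v\in U}z(v)$. The incidence vector of $U$ is $\chi^U$, and $\chi^v$ is the unit vector at $v$. A *collection* is a finite multiset. For a collection $\Lambda$ of edges, $d_\Lambda=\sum_{e\in\Lambda}\chi^e$ is its degree vector.

Following Ding and Zang [11], an *equitable subpartition* of $\Lambda$ is a pair of edge collections $\Lambda_1,\Lambda_2$ such that

(i) $|\Lambda_1|+|\Lambda_2|\ge|\Lambda|$;

(ii) $d_{\Lambda_1}+d_{\Lambda_2}\le d_\Lambda$; and

(iii) $d_{\Lambda_1}(v),\,d_{\Lambda_2}(v)\le\lceil d_\Lambda(v)/2\rceil$ for every $v\in V$.

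The hypergraph is *ESP* if all its edge collections have equitable subpartitions. Our starting point is the following result of Chen, Chen, and Zang.

**Theorem 1.1** [5] *Every ESP hypergraph is box-Mengerian.*

Their proof needs a subpartition only for one optimal integral dual solution for each box and each even weight vector. Theorem 1.1 is the combinatorial form used in their applications. It was extended to integral systems in nonnegative variables by Ding, Tan, and Zang [10], and was used to study box-perfect graphs by Ding, Zang, and Zhao [12]. Recently Lancini and Pisanu [13] showed that ESP is not necessary for general systems.

Exact criteria of a polyhedral nature were found by Cook [9] and by Chervet, Grappe, and Robert [7]. To apply them to a system, one must establish total dual integrality separately, and then verify a rounding or determinant condition on every face. In this paper we give an exact criterion that retains the combinatorial form of ESP and requires no separate proof of total dual integrality.

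ESP resembles the Ghouila-Houri characterization of total unimodularity, with the added freedom of exchanging rows for other rows. Our model is instead Camion's characterization [4]: a $0,\pm1$ matrix is totally unimodular if and only if every submatrix with even row and column sums has total sum divisible by four.

A *knot* of $\mathcal H$ is a pair $(\Lambda,U)$, with $\Lambda\subseteq\mathcal E$ and $U\subseteq V$, such that

- $|e\cap U|$ is even for every $e\in\Lambda$;
- $d_\Lambda(v)$ is even for every $v\in U$; and
- $d_\Lambda(U)\equiv2\pmod 4$.

An edge collection $\Lambda'$ *unties* the knot if

$$|\Lambda'|\ge|\Lambda|,\qquad d_{\Lambda'}(v)\le d_\Lambda(v)\quad\text{for all } v\in V, \tag{1.1}$$

and either one of these inequalities is strict or some member of $\Lambda'$ meets $U$ in an odd number of vertices.

For example, take the complete 3-partite 3-uniform hypergraph with parts $\{u_i,v_i\}$, $i=1,2,3$. The edges $u_1v_2v_3$, $v_1u_2v_3$, $v_1v_2u_3$ form a knot with $U=\{v_1,v_2,v_3\}$. It is untied by $u_1u_2u_3$ together with two copies of $v_1v_2v_3$.

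A *length function* is a strictly positive vector $\ell\in\mathbb R^V$, and the length of an edge $e$ is $\ell(e)$. A partition $(U^+,U^-)$ of $U$, with empty parts allowed, *bisects* $e$ if $|e\cap U^+|=|e\cap U^-|$. Our main result is the following.

**Theorem 1.2** *For a hypergraph $\mathcal H$, the following statements are equivalent:*

*(a) the covering system is box-TDI, that is, $\mathcal H$ is box-Mengerian;*

*(b) every knot can be untied;*

*(c) every knot $(\Lambda,U)$ with $|\Lambda|\le|U|$ can be untied; and*

*(d) for every length function, each $U\subseteq V$ that meets all shortest edges in an even number of vertices has a partition bisecting all shortest edges.*

Theorem 1.1 follows at once. Let $(\Lambda,U)$ be a knot and let $(\Lambda_1,\Lambda_2)$ be an equitable subpartition of $\Lambda$. The multiset union $\Lambda_1\cup\Lambda_2$ satisfies (1.1). If no inequality is strict, then (iii) gives $d_{\Lambda_1}(U)=d_\Lambda(U)/2$. This number is odd, so some member of $\Lambda_1$ has odd intersection with $U$. Thus the simultaneous balancing in (iii) can be replaced by the existence of a single odd edge, and only knots need to be examined.

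For packing systems, we say that $\Lambda'$ unties a knot *in the packing sense* if it satisfies the same definition with all inequalities in (1.1) reversed.

**Theorem 1.3** *Theorem 1.2 remains true if "covering system" is replaced by "packing system" in (a), knots are untied in the packing sense in (b) and (c), and "shortest" is replaced by "longest" in (d). In particular, a graph is box-perfect if and only if every knot of its hypergraph of maximal cliques can be untied in the packing sense.*

The conclusion of Theorem 1.1 can be strengthened as well.

**Theorem 1.4** *Suppose that the covering or packing system of $\mathcal H$ is box-TDI. Add rational bounds $l\le x\le u$ to that system, and let $w\in\mathbb Z^V$ be such that the minimum of $w^Tx$ is finite. Then the dual program has an integral optimal solution whose positive variables correspond to linearly independent constraints. In particular, at most $|V|$ of its variables are positive.*

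For general TDI systems, the bound $|V|$ fails by the counterexample of Bruns et al. [2] to the integer Carathéodory theorem.

Our last main theorem concerns an arbitrary system $Ax\ge b$ with $A$ integral. Let $x$ be a feasible point. A *parity obstruction at $x$* consists of a set $\Lambda$ of rows tight at $x$ and a set $U$ of columns with two properties. First, every row tight at $x$, whether or not it belongs to $\Lambda$, has even sum over $U$. Second, the sum $d_\Lambda$ of the rows in $\Lambda$ is even in each coordinate of $U$ and satisfies $d_\Lambda(U)\equiv2\pmod4$.

**Theorem 1.5** *Let $Ax\ge b$ be a TDI system, with $A$ integral, that defines a nonempty polyhedron $P$. It is box-TDI if and only if*

*(a) the affine hulls of $P$ and of its facets can each be defined by equations with a totally unimodular coefficient matrix; and*

*(b) there is no parity obstruction at any point of $P$.*

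Condition (a) is automatic when $P$ is full-dimensional and $A$ is a $0,\pm1$ matrix. So the determinant condition of [7] is needed only in codimensions zero and one, and parity suffices on all other faces. Being an equivalence, Theorem 1.5 also covers the box-TDI polyhedra of [13] that have no ESP description. Eulerian submatrices appear in a related way in Pisanu's characterization of totally equimodular matrices [15]. That result concerns matrices that define box-TDI polyhedra for all right-hand sides, whereas here the right-hand side is fixed.

We do not decide whether every box-Mengerian hypergraph is ESP, nor the corresponding conjecture of [12] for general box-perfect graphs. Section 2 contains the proofs of Theorems 1.2–1.5, and Section 3 contains applications.

## 2 Proofs

Let $T\subseteq\mathbb Z^V$ be finite, with linear span $L$. A set $C\subseteq V$ is a *coordinate basis* of $L$ if $z\mapsto z|_C$ is a bijection from $L$ to $\mathbb R^C$. If restriction to a set $W$ is injective on $L$, then $W$ contains a coordinate basis.

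We call $T$ *regular* if, for every coordinate basis $C$, the vectors $a|_C$ with $a\in T$ generate the group $\mathbb Z^C$. In that case a vector of $L$ that is integral on some coordinate basis is an integer combination of $T$. The empty set is regular, and we regard a matrix with no rows as totally unimodular.

The first lemma collects standard facts.

**Lemma 2.1** *Let $T$ and $L$ be as above.*

*(i) $T$ is regular if and only if $L$ is the row space of a totally unimodular matrix and $T$ generates the group $L\cap\mathbb Z^V$.*

*(ii) If $T$ is regular and $a(U)$ is even for all $a\in T$, then $U$ has a partition $(U^+,U^-)$ with $a(U^+)=a(U^-)$ for all $a\in T$.*

**Proof.** Let the rows of $B$ be a basis of the lattice generated by $T$. The coordinate bases are the sets $C$ for which the column submatrix $B_C$ is square and nonsingular. So $T$ is regular exactly when all these submatrices have determinant $\pm1$.

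Suppose this holds, and put $N=B_C^{-1}B$ for one such $C$. The rows of $N$ generate the same lattice as $T$. Since $N$ contains an identity matrix and all its maximal minors are $0$ or $\pm1$, it is totally unimodular. Each integral $z\in L$ is the combination of the rows of $N$ with coefficients $z|_C$, and so belongs to this lattice.

Conversely, suppose that $L$ is the row space of a totally unimodular matrix, which we may take to have independent rows. These rows generate $L\cap\mathbb Z^V$. If $T$ generates this group too, then the matrix can serve as $B$. This proves (i).

In (ii), every row of $N$ has even sum over $U$. By the Ghouila-Houri theorem [16, Theorem 19.3], $U$ has a partition for which $N(\chi^{U^+}-\chi^{U^-})$ has entries $0,\pm1$. These entries are even, so they are all zero. ∎

Consider a system $Ax\ge b$, with $A$ integral, that defines a nonempty polyhedron $P$. For $x\in P$, let $T(x)$ be the set of rows tight at $x$, let $K(x)$ be the cone they generate, and let $L(x)$ be their span. We shall repeatedly use the following fact:

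$$\text{for each face $F$ of $K(x)$ there is $x'\in P$ with } T(x')=T(x)\cap F. \tag{2.1}$$

Indeed, choose $h$ such that $h^Tz\ge0$ on $K(x)$, with equality exactly on $F$, and take $x'=x+\varepsilon h$ for small $\varepsilon>0$.

A finite set of integral vectors is a *Hilbert basis* if every integral vector in its cone is a nonnegative integer combination of its members. The system is TDI if and only if every $T(x)$ is a Hilbert basis [16, Theorem 22.5]. The next lemma restates known results.

**Lemma 2.2** [7, 9] *The system $Ax\ge b$ is box-TDI if and only if $T(x)$ is a regular Hilbert basis for every $x\in P$.*

**Proof.** Box-TDI systems are TDI [16, Theorem 22.7]. By Cook [9], if $P$ has a box-TDI description, then all its TDI descriptions are box-TDI. By Chervet, Grappe, and Robert [7], $P$ has a box-TDI description if and only if the affine hull of every face is defined by equations with a totally unimodular matrix. This says that every $L(x)$ is the row space of such a matrix.

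Finally, a Hilbert basis generates the group of all integral vectors in its span, because adding a large multiple of the sum of its members moves any such vector into its cone. Lemma 2.1(i) now gives the result. ∎

We next examine how a regular facet sits in a cone.

**Lemma 2.3** *Let $T\subseteq\mathbb Z^V$ be finite, with cone $K$ and span $L$. Let $C$ be a coordinate basis of $L$, and let $F$ be a facet of $K$ such that $T\cap F$ is regular. Then there is $g\in\{0,\pm1\}^C$ such that*

*(i) the inequality $g^Tz|_C\ge0$ is valid on $K$ and defines $F$; and*

*(ii) every $y\in\mathbb Z^C$ with $g^Ty=0$ is an integer combination of the vectors $a|_C$, $a\in T\cap F$.*

**Proof.** Choose an integral $g$ satisfying (i) whose entries have greatest common divisor one. The span of $F$ projects onto the hyperplane $g^Ty=0$ in $\mathbb R^C$.

Let $g(v)\ne0$. Then $C-\{v\}$ is a coordinate basis of the span of $F$. By regularity, each point of the hyperplane that is integral on $C-\{v\}$ is an integer combination of the vectors $a|_C$, $a\in T\cap F$. This proves (ii).

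It also shows that $\chi^u-\frac{g(u)}{g(v)}\chi^v$ is integral for each $u\in C-\{v\}$. Thus $g(v)$ divides every entry of $g$, and so $g(v)=\pm1$. ∎

The following lemma is the source of the parity condition. It is an analogue, for cones, of Gomory's theorem that a minimally non-totally-unimodular $0,\pm1$ matrix has determinant $\pm2$ (see [4]).

**Lemma 2.4** *Let $T\subseteq\mathbb Z^V$ be finite and not regular. Suppose that its cone $K$ has at least two facets, and that $T\cap F$ is regular for every facet $F$. Then there are $U\subseteq V$ and $\Lambda\subseteq T$, with $|\Lambda|\le|U|$, such that*

*(i) $a(U)$ is even for every $a\in T$; and*

*(ii) $d_\Lambda=\sum_{a\in\Lambda}a$ is even in each coordinate of $U$, and $d_\Lambda(U)\equiv2\pmod4$.*

*Moreover, if $K$ is pointed, then $T$ contains no unit vector.*

**Proof.** Let $L$ be the span of $T$. Choose a coordinate basis $C$ such that the lattice $M$ generated by $\{a|_C:a\in T\}$ has index $D\ge2$ in $\mathbb Z^C$. For each facet $F$, let $g_F$ be the vector given by Lemma 2.3.

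(1) $M=\{y\in\mathbb Z^C:g_F^Ty\equiv0\pmod D\}$ for every facet $F$.

The homomorphism $y\mapsto g_F^Ty$ maps $\mathbb Z^C$ onto $\mathbb Z$, and its kernel lies in $M$ by Lemma 2.3(ii). So $M$ is the preimage of a subgroup of $\mathbb Z$, and this subgroup has index $D$. This proves (1).

(2) $D=2$.

Suppose that $D\ge3$. Since $g_F$ has entries $0,\pm1$, claim (1) shows that $g_F(u)=0$ if and only if $\chi^u\in M$. It also shows that $g_F(u)=g_F(v)$ if and only if $\chi^u-\chi^v\in M$. Hence $M$ determines $g_F$ up to sign. All facets of $K$ then lie in the same hyperplane of $L$ and so coincide, a contradiction. This proves (2).

Put $U=\{u\in C:\chi^u\notin M\}$. By (1) and (2), $U$ is the support of every $g_F$, and

$$M=\{y\in\mathbb Z^C: y(U)\text{ is even}\}.$$

In particular, $U\neq\emptyset$ and (i) holds.

(3) Some $\Lambda\subseteq T$ satisfies (ii).

Fix $v\in U$. Since $2\chi^v\in M$, we have $2\chi^v=\sum_{a\in T}n_a\,a|_C$ for some integers $n_a$. Let $\Lambda=\{a:n_a\text{ is odd}\}$ and $y=\sum_a\lfloor n_a/2\rfloor\,a|_C$. Then $d_\Lambda|_C=2\chi^v-2y$. As $y\in M$, the number $y(U)$ is even, and (3) follows.

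Choose $\Lambda$ in (3) as small as possible, and suppose that $|\Lambda|>|U|$. By (i), the vectors $a|_U$, taken modulo two, lie in a binary space of dimension $|U|-1$. So some nonempty proper subset $\Lambda_0$ of $\Lambda$ has an even sum in every coordinate of $U$. The same is then true of $\Lambda-\Lambda_0$. One of these two sets satisfies (ii), a contradiction. Thus $|\Lambda|\le|U|$.

Finally, suppose that $K$ is pointed. If $u\in C-U$, then the vector of $L$ that projects to $\chi^u$ satisfies all facet inequalities with equality, and so spans a line in $K$. Hence $U=C$. A unit vector in $T$ would have nonzero restriction to $C$, and therefore sum $1$ over $U$, contrary to (i). ∎

**Proof of Theorem 1.5.** Suppose that the system is box-TDI. By Lemma 2.2, every $T(x)$ is regular, so (a) follows from Lemma 2.1(i). If $(\Lambda,U)$ were a parity obstruction at $x$, then the partition in Lemma 2.1(ii) would give

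$$d_\Lambda(U)=2\,d_\Lambda(U^+)\equiv0\pmod4, \tag{2.2}$$

a contradiction. So (b) holds.

Conversely, suppose that (a) holds but the system is not box-TDI. Every $T(x)$ is a Hilbert basis, so by Lemma 2.2 some $T(x)$ is not regular. Choose such an $x$ with $\dim L(x)$ minimum. By (a) and Lemma 2.1(i), the smallest face of $P$ containing $x$ is neither $P$ nor a facet. Hence at least three faces of $P$ contain $x$. These correspond to the faces of the normal cone $K(x)$, which therefore has at least two facets.

By (2.1) and the choice of $x$, the set $T(x)\cap F$ is regular for every facet $F$ of $K(x)$. Lemma 2.4 now gives a parity obstruction at $x$. ∎

For hypergraphs, we must also show that total dual integrality follows from regularity. In the rest of this section we consider the system

$$\sigma x(e)\ge\sigma\quad(e\in\mathcal E),\qquad x\ge\mathbf0, \tag{2.3}$$

where $\sigma=1$ for covering and $\sigma=-1$ for packing. Here $T(x)$ consists of the vectors $\sigma\chi^e$ with $x(e)=1$ and the vectors $\chi^v$ with $x(v)=0$. In both cases $P$ is full-dimensional, so every $K(x)$ is pointed.

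The subtraction used in part (ii) below is in the spirit of the pulling triangulations of compressed polytopes [14, 17].

**Lemma 2.5** *Suppose that $T(x)$ is regular at every feasible point of (2.3). Then the following hold for each $x\in P$.*

*(i) Let $w$ be an integral vector in the relative interior of $K(x)$, and let $a\in T(x)$. If $a$ is a unit vector, or if $x$ is strictly positive, then $w-a\in K(x)$.*

*(ii) Every integral vector of $K(x)$ is a nonnegative integer combination of linearly independent members of $T(x)$.*

**Proof.** We begin with two claims.

(1) Every vertex of $P$ is integral.

At a vertex $y$ we have $L(y)=\mathbb R^V$. By regularity, each unit vector is an integer combination of $T(y)$. The right-hand sides in (2.3) are integral, so (1) follows.

(2) Under the hypothesis of (i), every $z\in L(x)$ whose support is contained in that of $a$ is a multiple of $a$.

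This is clear if $a$ is a unit vector. So let $x$ be strictly positive and $a=\sigma\chi^e$. Let $Q$ be the smallest face of $P$ containing $x$. Since $Q$ lies in the nonnegative orthant, $x$ is a convex combination of vertices of $Q$ plus a recession direction $r\ge\mathbf 0$ of $Q$. Every $y\in Q$ satisfies $y(e)=1$, so $r$ vanishes on $e$.

Let $v\in e$. As $x(v)>0$, some vertex $y$ of $Q$ has $y(v)>0$. By (1) and the equation $y(e)=1$, this vertex equals $1$ at $v$ and $0$ on the rest of $e$. The function $y\mapsto z^Ty$ is constant on $Q$, because $z\in L(x)$. Hence $z(v)=z^Ty=z^Tx$. This value does not depend on $v$, which proves (2).

Let $S$ be the support of $a$ and fix $v\in S$. By (2), restriction to $(V-S)\cup\{v\}$ is injective on $L(x)$. So there is a coordinate basis $C$ with $a|_C=\pm\chi^v$. Let $F$ be any facet of $K(x)$. By (2.1), $T(x)\cap F$ is regular, so Lemma 2.3 supplies a vector $g$ for $F$. Now $g^Tw|_C$ is a positive integer, while $g^Ta|_C\le1$. Thus $w-a$ satisfies every facet inequality, and (i) holds.

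We prove (ii) by induction on $\dim K(x)$, the case of dimension zero being trivial. By (2.1), we may assume that the given vector $w$ lies in the relative interior of $K(x)$. Take $a=\chi^v$ if $x(v)=0$ for some $v$, and take any $a\in T(x)$ otherwise.

Since $K(x)$ is pointed, there is a least positive integer $m$ such that $w-ma$ is not in its relative interior. By (i), applied to $w-(m-1)a$, the vector $w-ma$ belongs to $K(x)$, and hence to a facet $F$. Since $w-(m-1)a\notin F$, the vector $a$ is not in the span of $F$. By (2.1), the induction hypothesis applies to $w-ma$ in $F$. Adding $ma$ to the resulting representation proves (ii). ∎

**Proof of Theorems 1.2 and 1.3.** We treat both theorems together. The inequalities required for untying read

$$\sigma|\Lambda'|\ge\sigma|\Lambda|,\qquad \sigma d_{\Lambda'}\le\sigma d_\Lambda. \tag{2.4}$$

Given a length function, call an edge *extreme* if it is shortest when $\sigma=1$, and longest when $\sigma=-1$. We may assume that $\mathcal E\ne\emptyset$. The implication (b)⇒(c) is trivial.

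(1) (a) implies (d).

Scale the length function to a vector $x$ under which the extreme edges have length one. Then $x\in P$ and $T(x)=\{\sigma\chi^e: e\text{ is extreme}\}$. Lemmas 2.2 and 2.1(ii) give (d).

(2) (a) implies (b).

By Lemma 2.2, the hypothesis of Lemma 2.5 holds. Suppose that a knot $(\Lambda,U)$ cannot be untied, and put $w=\sigma d_\Lambda$. Then $w\neq\mathbf 0$, and

$$w^Tx\ge\sigma|\Lambda|\quad\text{for every }x\in P. \tag{2.5}$$

By linear programming duality, $w$ belongs to some $K(x)$. By (2.1), we may choose $x$ so that $w$ lies in the relative interior of $K(x)$.

By Lemma 2.5(ii), each integral $z\in K(x)$ has the form $z=\sigma d_\Omega+s$, where $\Omega$ is a collection of edges tight at $x$, and $s\ge\mathbf0$ satisfies $s^Tx=0$. Note that $\sigma|\Omega|=z^Tx$.

Suppose that $x(v)=0$ for some $v$. By Lemma 2.5(i), we may take $z=w-\chi^v$. Then

$$\sigma|\Omega|=w^Tx\ge\sigma|\Lambda|\qquad\text{and}\qquad \sigma d_\Omega\le\sigma d_\Lambda-\chi^v,$$

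so $\Omega$ unties the knot. This contradiction shows that $x$ is strictly positive.

Let $e$ be any edge tight at $x$; there is one because $w\ne\mathbf0$. By Lemma 2.5(i), we may take $z=w-\sigma\chi^e$, and now $s=\mathbf0$. Adding $e$ to $\Omega$ gives a collection $\Lambda'$ with $d_{\Lambda'}=d_\Lambda$ and $\sigma|\Lambda'|=w^Tx\ge\sigma|\Lambda|$.

Since $\Lambda'$ does not untie the knot, $|e\cap U|$ is even and equality holds in (2.5). The equality forces every member of $\Lambda$ to be tight at $x$. As $e$ was arbitrary, every tight edge has even intersection with $U$. Lemma 2.1(ii) now leads to the contradiction (2.2). This proves (2).

(3) If (a) fails, then both (c) and (d) fail.

If every $T(x)$ were regular, then Lemmas 2.5(ii) and 2.2 would give (a). So we can choose $x\in P$ with $T(x)$ not regular and, subject to this, with $\dim L(x)$ minimum.

If this dimension were at most one, then $T(x)$ would be empty or consist of a single $0,\pm1$ vector, and would be regular. So the pointed cone $K(x)$ has dimension at least two, and hence has at least two facets. By (2.1) and the choice of $x$, Lemma 2.4 applies to $T(x)$.

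Since $T(x)$ contains no unit vector, $x$ is strictly positive. Thus $x$ is a length function, and its extreme edges are the tight ones. Lemma 2.4 gives a knot $(\Lambda,U)$ of extreme edges, with $|\Lambda|\le|U|$, such that every extreme edge has even intersection with $U$. (The factor $\sigma$ does not affect the congruences.) By the computation (2.2), no partition of $U$ bisects all extreme edges. So (d) fails.

Finally, let $\Lambda'$ satisfy (2.4). Then

$$\sigma|\Lambda|\le\sigma|\Lambda'|\le\sigma x^Td_{\Lambda'}\le\sigma x^Td_\Lambda=\sigma|\Lambda|,$$

so equality holds throughout. Hence $|\Lambda'|=|\Lambda|$, and $d_{\Lambda'}=d_\Lambda$ because $x$ is strictly positive. Moreover, all members of $\Lambda'$ are extreme, and so have even intersection with $U$. Therefore the knot cannot be untied, and (c) fails. ∎

**Proof of Theorem 1.4.** Let $x$ be an optimal solution of the bounded program. We continue to write $T(x)$ and $K(x)$ for the system (2.3) without the added bounds. Let $S$ be the cone generated by the vectors $\chi^v$ with $x(v)=l(v)$ and the vectors $-\chi^v$ with $x(v)=u(v)$.

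By optimality, $w\in K(x)+S$. So $Z=K(x)\cap(w-S)$ is a nonempty pointed polyhedron. Let $z$ be a vertex of $Z$. By (2.1), choose $x'$ with $T(x')\subseteq T(x)$ such that $z$ lies in the relative interior of $K(x')$. Put $W=\{v:z(v)=w(v)\}$.

Each constraint defining $w-S$ compares a single coordinate with the corresponding coordinate of $w$. Hence, if $y\in L(x')$ vanishes on $W$, then $z\pm\varepsilon y\in Z$ for small $\varepsilon>0$, and so $y=\mathbf0$. It follows that $W$ contains a coordinate basis of $L(x')$. Since $T(x')$ is regular by Lemma 2.2, the vector $z$ is integral.

By Lemma 2.5(ii), $z$ is a nonnegative integer combination of independent members of $T(x')$. The vector $w-z\in S$ is a nonnegative integer combination of tight bound rows, one for each $v\notin W$. These bound rows vanish on $W$, so their span meets $L(x')$ only in $\mathbf0$.

We have therefore written $w$ as a nonnegative integer combination of linearly independent rows tight at $x$. By complementary slackness, the coefficients form an optimal dual solution. ∎

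## 3 Applications

We now apply both forms of the criterion. Untying is convenient when the knots have a simple description, and bisection is convenient for composition.

### 3.1 Hypergraphs of rank three

An *odd cycle* of $\mathcal H$ is a pair $(\Lambda,U)$, with $U=\{v_1,\dots,v_k\}$ and $\Lambda=\{e_1,\dots,e_k\}$, where $k\ge3$ is odd and $e_i\cap U=\{v_i,v_{i+1}\}$ for all $i$, indices being taken modulo $k$. Every odd cycle is a knot.

**Theorem 3.1** *Suppose that every edge of $\mathcal H$ has at most three vertices. Then $\mathcal H$ is box-Mengerian if and only if every odd cycle can be untied. Its packing system is box-TDI if and only if every odd cycle can be untied in the packing sense.*

**Proof.** By Theorems 1.2 and 1.3, it suffices to untie an arbitrary knot $(\Lambda,U)$, assuming that odd cycles can be untied. The nonempty sets $e\cap U$, $e\in\Lambda$, form a loopless multigraph with even degrees and an odd number of edges. A decomposition of this multigraph into cycles contains an odd one. This gives an odd cycle $(\Lambda_0,U_0)$ of $\mathcal H$, with $\Lambda_0\subseteq\Lambda$, whose edges avoid $U-U_0$.

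Let $\Lambda_0'$ untie it, and replace $\Lambda_0$ by $\Lambda_0'$ in $\Lambda$. The resulting collection satisfies (2.4), and any strict inequality is retained. If there is none, then $d_{\Lambda_0'}=d_{\Lambda_0}$, so the members of $\Lambda_0'$ also avoid $U-U_0$. The member that has odd intersection with $U_0$ then has odd intersection with $U$. ∎

**Corollary 3.2** *A 3-uniform hypergraph is box-Mengerian if and only if, for every odd cycle $(\Lambda,U)$, some edge collection with degree vector $d_\Lambda$ has a member contained in $U$.*

**Proof.** By uniformity, (1.1) holds exactly when $d_{\Lambda'}=d_\Lambda$, and then no inequality is strict. The members of such a collection meet $U$ in two vertices on average. So one of them has odd intersection with $U$ if and only if one of them has three vertices in $U$. ∎

### 3.2 Sums of hypergraphs

For $i=1,2$, let $\mathcal H_i=(V_i,\mathcal E_i)$ be hypergraphs with $V_1\cap V_2=\{p\}$. Suppose that each has an edge containing $p$, and that $\{p\}$ is an edge of neither. Their *2-sum* has vertex set $(V_1\cup V_2)-\{p\}$. Its edges are the members of $\mathcal E_1\cup\mathcal E_2$ avoiding $p$, and the sets $(e_1\cup e_2)-\{p\}$ with $p\in e_i\in\mathcal E_i$.

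In their treatment of matroid ports, Chen, Chen, and Zang [5] combine equitable subpartitions across a sum of this kind. The next theorem requires neither ESP nor a matroid.

**Theorem 3.3** *The 2-sum of two box-Mengerian hypergraphs is box-Mengerian. Likewise, if both summands have box-TDI packing systems, then so does their 2-sum.*

**Proof.** We verify (d) in the covering case. For packing, replace minima by maxima and reverse the comparisons of lengths.

Let $\ell$ be a length function on the sum $\mathcal H$, scaled so that the shortest edges have length one. Put
$$m_i=\min\{\ell(e-\{p\}):p\in e\in\mathcal E_i\}.$$
Then $m_i>0$ and $m_1+m_2\ge1$. Define $\ell_i$ on $V_i$ by $\ell_i(p)=m_{3-i}$ and $\ell_i=\ell$ elsewhere.

Every edge of $\mathcal H_i$ has $\ell_i$-length at least one. Let $\mathcal T_i$ be the set of edges of length exactly one. It is either empty or the set of all shortest edges of $\mathcal H_i$. Some member of $\mathcal T_i$ contains $p$ if and only if $m_1+m_2=1$. The shortest edges of $\mathcal H$ are the members of $\mathcal T_1\cup\mathcal T_2$ avoiding $p$, and the sets $(e_1\cup e_2)-\{p\}$ with $p\in e_i\in\mathcal T_i$.

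Let $U$ have even intersection with all these edges. Then the numbers $|e\cap U|$, for $p\in e\in\mathcal T_1\cup\mathcal T_2$, all have the same parity. Put $U_i=(U\cap V_i)\cup\{p\}$ if such edges exist and this parity is odd, and put $U_i=U\cap V_i$ otherwise.

Every member of $\mathcal T_i$ has even intersection with $U_i$. So some partition $(U_i^+,U_i^-)$ bisects all members of $\mathcal T_i$. If $p\in U_1\cap U_2$, name the parts so that $p\in U_1^+\cap U_2^-$. The sets $(U_1^+\cup U_2^+)-\{p\}$ and $(U_1^-\cup U_2^-)-\{p\}$ then form a partition of $U$ that bisects every shortest edge of $\mathcal H$. ∎

### 3.3 Box-perfect graphs

Several operations that preserve perfection, including clique sums and substitution, do not preserve box-perfection [12]. We show that the 1-join does.

Let $G_1$ and $G_2$ be graphs with exactly one common vertex $p$, which is isolated in neither. Their *1-join* is obtained by deleting $p$ and joining each of its neighbors in $G_1$ to each of its neighbors in $G_2$.

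**Theorem 3.4** *The 1-join of $G_1$ and $G_2$ is box-perfect if and only if both $G_1$ and $G_2$ are box-perfect.*

**Proof.** The maximal cliques of the 1-join are the maximal cliques of $G_1$ and $G_2$ avoiding $p$, and the sets $(Q_1\cup Q_2)-\{p\}$, where $Q_i$ is a maximal clique of $G_i$ containing $p$. So sufficiency follows from Theorem 3.3. Conversely, each $G_i$ is isomorphic to an induced subgraph of the 1-join, and induced subgraphs of box-perfect graphs are box-perfect [3]. ∎

Write $G^+$ for the graph obtained by adding a universal vertex to $G$. Substituting a nonempty graph $G_2$ for a nonisolated vertex of $G_1$ is a 1-join of $G_1$ and $G_2^+$. The result is therefore box-perfect exactly when $G_1$ and $G_2^+$ are. The special case of complete joins was settled by Chervet and Grappe [6]. Since connected parity graphs are built from bipartite and complete graphs by 1-joins [8], Theorem 3.4 also contains the theorem of Ding, Zang, and Zhao [12] that parity graphs are box-perfect.

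We conclude with a class on which the ESP conjecture of [12] holds. A graph is called ESP there if every set $\Lambda$ of maximal cliques admits clique collections $\Lambda_1,\Lambda_2$ satisfying (i) and (ii) of Section 1 with the inequalities reversed, and $d_{\Lambda_i}\ge\lfloor d_\Lambda/2\rfloor$ for $i=1,2$.

**Theorem 3.5** *For a chordal graph $G$, the following statements are equivalent:*

*(i) $G$ is box-perfect;*

*(ii) the incidence matrix of the maximal cliques of $G$ is totally unimodular; and*

*(iii) $G$ is ESP.*

Ding, Zang, and Zhao [12] proved (ii)⇒(iii)⇒(i) for all graphs, and (i)⇒(ii) for split graphs. It remains to extend the last implication to chordal graphs.

**Proof of Theorem 3.5.** The maximal cliques of a chordal graph have an ordering $Q_1,\dots,Q_m$ such that, for each $j>1$, the set $S_j=Q_j\cap\bigcup_{i<j}Q_i$ is contained in some earlier $Q_i$ (see [1]). By maximality, $S_j$ is a proper subset of both $Q_i$ and $Q_j$. Each clique thus has a vertex that belongs to no earlier one, so their incidence vectors are linearly independent.

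We can also construct, clique by clique, a length function $\ell$ with $\ell(Q_j)=1$ for all $j$. Start with equal lengths on $Q_1$. At step $j$ we have $\ell(S_j)<1$, and we divide $1-\ell(S_j)$ equally among the vertices of $Q_j-S_j$.

Let $(\Lambda,U)$ be a knot, and suppose that $|\Lambda'|\le|\Lambda|$ and $d_{\Lambda'}\ge d_\Lambda$. Then
$$|\Lambda'|=\ell^Td_{\Lambda'}\ge\ell^Td_\Lambda=|\Lambda|.$$
Hence $d_{\Lambda'}=d_\Lambda$, and linear independence gives $\Lambda'=\Lambda$. So no knot can be untied in the packing sense. If $G$ is box-perfect, then Theorem 1.3 shows that there are no knots at all, and (ii) follows from Camion's theorem. ∎
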